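\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\adom}{adom}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\Rej}{Rej}
\DeclareMathOperator{\suc}{succ}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RQP}{\mathrm{RQP}}
\newcommand{\RSUBEXP}{\mathrm{RSUBEXP}}
\newcommand{\B}{\mathcal{B}}

\title{On the size of the membership queries needed\\ to PAC learn conjunctive queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjunctive queries (CQs) are known to be efficiently PAC learnable with membership queries on databases of up to $nm$ facts, where $n$ bounds the size of the target and $m$ the size of the examples. We study, for proper learning, how far the dependence on $n$ can be reduced.
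(i)~Unless NP has randomized quasi-polynomial-time algorithms, membership queries of size $\poly(m)\cdot(\log n)^{1-\eta}$, for fixed $\eta>0$, do not suffice to efficiently learn any class of unary CQs that includes the rooted tree-shaped CQs over one binary and one unary relation. This holds even if the examples have no directed cycles. Unless NP has randomized subexponential-time algorithms, size $2^{\gamma m}$ does not suffice either, for some $\gamma>0$.
(ii)~For rooted tree-shaped CQs and examples without directed cycles, size $O(m^3\log n)$ does suffice, so the exponent of $\log n$ in~(i) is optimal.
(iii)~For the same CQs and examples, size $\poly(m)$ suffices if and only if NP has randomized quasi-polynomial-time algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

A conjunctive query (CQ) is an existentially quantified conjunction of relational atoms. Ten Cate, Funk, Jung and Lutz~\cite{CFJL} proved two complementary results on learning CQs in Valiant's PAC model~\cite{Valiant}. From random examples alone, no class of unary CQs that contains the path-shaped ones can be learned efficiently, unless $\mathrm{RP}=\NP$. If the learner may also ask \emph{membership queries}, that is, have an oracle label examples of its own choosing, then the class of all CQs can be learned efficiently.

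The algorithm behind the second result builds its own databases. It repeatedly takes the direct product of its current hypothesis with a positive example and prunes the result with the help of the oracle. If the target CQ has at most $n$ atoms and the examples have at most $m$ facts, the oracle is shown databases of up to $nm$ facts. These can be far larger than anything in the data, which matters if the oracle is a person. It also differs from the usual Boolean setting, where membership queries have the same length as the examples.

It is not clear that large queries should be needed. The hypothesis is judged only on databases with at most $m$ facts, and queries of size $m$ already reveal the label of any such database. We show that, under standard complexity assumptions, an efficient learner nevertheless has to ask about much larger ones.

A \emph{tree-CQ} is a unary CQ over unary and binary relation symbols whose binary atoms form a tree on its variables, directed away from the answer variable. Tree-CQs correspond to concepts of the description logic $\mathcal{EL}$. An example is \emph{dag-shaped} if its binary facts form no directed cycle. A learner has \emph{query bound} $\sigma(n,m)$ if each of its membership queries has at most $\sigma(n,m)$ facts. As in~\cite{CFJL}, learning is proper: the hypothesis belongs to the class being learned. We write $\RQP$ for the class of problems that a randomized algorithm with one-sided error solves, on inputs of length $N$, in time $2^{(\log N)^{O(1)}}$. We write $\RSUBEXP$ for the class of problems that such algorithms solve in time $2^{O(N^\beta)}$ for every $\beta>0$.

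\begin{theorem}\label{thm:main}
Fix a schema that contains a binary symbol $R$ and a unary symbol $P$. Let $C$ be a class of unary CQs over this schema that includes all tree-CQs over $\{R,P\}$.
\begin{enumerate}
\item (assuming $\NP\not\subseteq\RQP$) For all constants $a\geq 1$ and $0<\eta<1$, the class $C$ is not efficiently PAC learnable with query bound $m^a(\log n)^{1-\eta}$.
\item (assuming $\NP\not\subseteq\RSUBEXP$) There is a constant $\gamma>0$ such that $C$ is not efficiently PAC learnable with query bound $2^{\gamma m}$.
\end{enumerate}
Both statements hold even for distributions on dag-shaped examples.
\end{theorem}

The theorem applies to the class of all unary CQs, to its $\alpha$-, $\beta$-, $\gamma$- and Berge-acyclic subclasses, and to $\mathcal{EL}$ and $\mathcal{ELI}$ concepts. It excludes, for instance, every learner that only asks about subinstances of its examples, about local modifications of them, or about products of a bounded number of them.

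The logarithm in Theorem~\ref{thm:main} is the correct threshold for tree-CQs on dag-shaped examples. For these, the dependence on $n$ can be lowered from linear to logarithmic.

\begin{theorem}\label{thm:upper}
Fix a schema of unary and binary symbols that contains $R$ and $P$. The class of tree-CQs is efficiently PAC learnable by an algorithm whose membership queries have $O((d+1)m^2\log n)$ facts, where $d$ is the depth of the target. On dag-shaped examples, it is efficiently PAC learnable with query bound $O(m^3\log n)$.
\end{theorem}

The assumption in the first part of Theorem~\ref{thm:main} is also necessary.

\begin{theorem}\label{thm:iff}
Fix a schema as in Theorem~\ref{thm:upper}. On dag-shaped examples, the class of tree-CQs is efficiently PAC learnable with a query bound polynomial in $m$ if and only if $\NP\subseteq\RQP$. On such examples, query bound $2^{O(m\log m)}$ suffices unconditionally.
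\end{theorem}

We prove Theorem~\ref{thm:main} by a reduction from satisfiability. The obstacle is that the reduction must answer membership queries about a target that encodes a satisfying assignment, without knowing one. We let the target encode many assignments at once, so that a small database can only detect which local patterns occur among them. Secret sharing makes these patterns predictable. It remains to ensure that a small database sees only a local pattern, although it could act as an automaton that scans all bits of an assignment. To this end, we store the $i$-th bit at position $i$ of a family of long words attached below address $i$. A database of logarithmic size can read any one bit, but for a suitable choice of words, a database with $s$ facts can read only $O(s^2\log s)$ bits.

\subsection{Related work}

The hardness result of~\cite{CFJL} builds on reductions of Haussler~\cite{Haussler} and Kietz~\cite{Kietz}. We borrow from these the idea that positive examples offer a choice between branches, while a single negative example forces one branch of the hypothesis to describe an assignment. The path-shaped targets of~\cite{CFJL} are easy to learn with small membership queries (Remark~\ref{rem:paths}), so our targets have to be different.

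Learning by products and pruning was used by Frazier and Pitt~\cite{FP} for description logics, and in~\cite{CDK,FJL} for schema mappings and CQs. Ten Cate and Dalmau~\cite{CD} learn c-acyclic CQs, which include tree-CQs, exactly from membership queries alone. All these algorithms may ask about databases as large as the target. For exact learning this is unavoidable, since a database with fewer than $n$ facts cannot tell a path of length $n$ from a longer one. No such information-theoretic argument is available in the PAC model, where a learner with unlimited time needs no membership queries. We know of no earlier lower bound on the size of the queries needed to PAC learn CQs, and of no earlier upper bound for tree-CQs that is logarithmic in $n$.

Awasthi, Feldman and Kanade~\cite{AFK} introduced \emph{local} membership queries, which must be close to a training example in Hamming distance. Bary-Weisberg, Daniely and Shalev-Shwartz~\cite{BDS} showed that, on $\{0,1\}^m$, queries within distance $m^{0.99}$ do not help to learn automata or DNF formulas. Our restriction is much more liberal: the learner may ask about every database up to a size exponential in that of the examples. Angluin and Kharitonov~\cite{AK} and Feldman~\cite{Feldman} prove hardness results for other concept classes in which membership queries are unrestricted. By~\cite{CFJL}, there is no such result for the class of all CQs.

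Our reduction uses ideas from cryptography. Lemma~\ref{lem:sharing} is a simple variant of the private circuits of Ishai, Sahai and Wagner~\cite{ISW}, and we prove it only to be self-contained. The plan of combining a locally simulatable witness with a device that limits how much of it can be read follows the zero-knowledge PCPs of Kilian, Petrank and Tardos~\cite{KPT}. What is new here is such a device for homomorphisms (Lemma~\ref{lem:mask}), which works without error against all small databases simultaneously. Our negative example is a homomorphism dual in the spirit of~\cite{NT}, obtained by the filtration method of modal logic.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conjunctive Queries}

We use the terminology of~\cite{CFJL}. An \emph{instance} $I$ is a finite set of facts, and $\adom(I)$ is the set of values occurring in it. An \emph{example} is a pair $(I,a)$ with $a\in\adom(I)$, and its size is the number of facts in $I$. We write $e\to e'$ if there is a homomorphism from the example $e$ to the example $e'$ that preserves the distinguished value.

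All CQs are unary, and the size $|q|$ of a CQ is its number of atoms. We identify a CQ with the example whose facts are its atoms and whose distinguished value is its answer variable. Then $e$ is a positive example for $q$ if and only if $q\to e$. A CQ \emph{fits} a set of labeled examples if it agrees with all labels. Tree-CQs can be evaluated in polynomial time, from the leaves upwards. Logarithms are to base $2$.

It will be convenient to work with labeled edges. By a \emph{graph} we mean a finite directed graph with a root, in which each edge has label $0$ or $1$. Homomorphisms between graphs preserve the root and the labels. A \emph{tree} is a graph whose edges form a tree directed away from the root. The \emph{prefix tree} of a set of binary words has their prefixes as vertices, with an edge labeled $b$ from $p$ to $pb$. To \emph{glue} trees is to identify their roots. A glued tree maps to a graph if and only if each of its parts does.

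We translate between graphs and examples as follows. For a graph $G$, the example $G^\sharp$ has the root as its distinguished value. For each edge from $x$ to $y$ with label $b$, it has the facts
\begin{equation}\label{eq:gadget}
R(x,z_0),\quad R(z_0,z_1),\quad R(z_1,y),\quad P(z_b),
\end{equation}
where $z_0$ and $z_1$ are fresh. For an example $e=(I,a)$, the graph $e^\flat$ has vertex set $\adom(I)$ and root $a$. It has an edge from $x$ to $y$ with label $b$ whenever $I$ contains the facts~\eqref{eq:gadget} for some $z_0,z_1$.

\begin{lemma}\label{lem:translate}
Let $T$ be a tree and $G$ a graph, both with an edge leaving the root, and let $e$ be an example. Then $T^\sharp$ is a tree-CQ, $T^\sharp\to e$ iff $T\to e^\flat$, and $T^\sharp\to G^\sharp$ iff $T\to G$.
\end{lemma}

\begin{proof}
The first two statements follow from the definitions. For the third, note that the edges of $(G^\sharp)^\flat$ that leave a vertex of $G$ are exactly the edges of $G$, and that a homomorphism from a tree only uses vertices reachable from the root.
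\end{proof}

\subsection{Computational Learning Theory}

We use the oracle-based form of the PAC model~\cite{KV}.

\begin{definition}[Efficient PAC learnability with a query bound]\label{def:pac}
A class $C$ of CQs is \emph{efficiently PAC learnable with query bound} $\sigma$ if there is a randomized algorithm with the following behavior. Its input consists of integers $n,m\geq 2$ and $\epsilon,\delta\in(0,1)$. For an unknown target $q^*\in C$ with $|q^*|\leq n$ and an unknown distribution $D$ on examples of size at most $m$, it may
\begin{itemize}
\item draw examples from $D$, labeled according to $q^*$, and
\item ask for the label under $q^*$ of any example of size at most $\sigma(n,m)$.
\end{itemize}
It runs in time $\poly(n,m,1/\epsilon,1/\delta)$ and, with probability at least $1-\delta$, outputs a CQ $q\in C$ of \emph{error} at most $\epsilon$. The error is the probability that $q$ and $q^*$ disagree on an example drawn from $D$.
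\end{definition}

The phrase ``on dag-shaped examples'' restricts $D$, and not the membership queries. A learner that receives a polynomial-size sample as input, as in~\cite{CFJL}, can be run in this model by first drawing the sample. Our lower bounds therefore cover such learners. In the present terms, the algorithm of~\cite{CFJL} learns the class of all CQs with query bound $nm$.

For the upper bounds we need the following standard fact.

\begin{theorem}[Blumer et al.~\cite{BEHW}]\label{thm:occam}
Let $H$ be a finite set of concepts. With probability at least $1-\delta$ over a sample of at least $(\ln|H|+\ln(1/\delta))/\epsilon$ examples, every member of $H$ that fits the sample has error at most $\epsilon$.
\end{theorem}

Over a fixed schema there are $2^{O(k)}$ tree-CQs with at most $k$ variables, up to renaming. For hypotheses of this kind, $O((k+\log(1/\delta))/\epsilon)$ examples thus suffice.

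\section{Hiding an Assignment from Small Instances}\label{sec:hiding}

\subsection{Formulas with Predictable Local Patterns}

We assume that each clause of a 3CNF formula has three distinct variables. Satisfiability remains NP-complete under this assumption.

\begin{lemma}\label{lem:sharing}
Given a 3CNF formula $\phi$ with $N$ clauses and an integer $w\geq1$, one can construct in time $\poly(N,w)$ a CNF formula $\psi$ with $O(Nw^6)$ variables and clauses, each clause having between one and four literals, such that the following hold.
\begin{enumerate}
\item From a satisfying assignment for $\psi$, one can compute one for $\phi$ in polynomial time.
\item Given a set $F$ of at most $w$ variables of $\psi$, one can compute in time $2^{O(w^4)}\poly(N)$ a set $\Pi_F$ of assignments to $F$. If $\phi$ is satisfiable, then so is $\psi$, and $\Pi_F$ is exactly the set of restrictions to $F$ of the satisfying assignments for $\psi$.
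\end{enumerate}
\end{lemma}

\begin{proof}
All arithmetic is modulo $2$. Let $k=w+1$. For each variable $x$ of $\phi$ we introduce \emph{shares} $x_1,\dots,x_k$, whose sum stands for $x$. For a literal $\lambda$ on $x$, let $\lambda_a=x_a$ for all $a\leq k$, except that $\lambda_1=x_1+1$ if $\lambda$ is positive. Then $\sum_a\lambda_a=1$ if and only if $\lambda$ is false.

For each clause $\lambda\vee\mu\vee\nu$ of $\phi$, take a separate undirected clique on the nodes $\{1,\dots,k\}^3$. The \emph{charge} of the node $(a,b,c)$ is $\lambda_a\mu_b\nu_c$. The charges sum to $(\sum_a\lambda_a)(\sum_b\mu_b)(\sum_c\nu_c)$, which is $0$ if and only if the clause is true. We introduce a variable for each edge of the clique and require that the edges at each node sum to its charge. More precisely, if $y_1,\dots,y_l$ are the edge variables at the node $(a,b,c)$, where $l=k^3-1$, we introduce variables $z_1,\dots,z_l$ private to this node, together with the equations
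\[
z_1=y_1,\qquad z_j=z_{j-1}+y_j\quad(1<j\leq l),\qquad z_l=\lambda_a\mu_b\nu_c .
\]
Each equation has at most four variables. The formula $\psi$ consists of all these equations, written as clauses.

1. In a solution, the charges of each clique sum to $0$, because every edge is counted at two nodes. Hence the sums of the shares satisfy $\phi$.

2. For each edge variable or private variable in $F$, mark one node to which it belongs. Also mark the shares in $F$ and the three shares in the charge of each marked node. Let $F'$ consist of the marked shares and all edge variables and private variables of marked nodes. Then $F\subseteq F'$ and $|F'|=O(w^4)$. Enumerate the assignments to $F'$ that satisfy the equations of the marked nodes, and let $\Pi_F$ be the set of their restrictions to $F$.

The restriction of any solution of $\psi$ lies in $\Pi_F$. Conversely, suppose that $\phi$ is satisfiable, and take one of the enumerated assignments. We extend it to a solution of $\psi$.

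Each member of $F$ caused at most one share of any given variable of $\phi$ to be marked. Since $k>w$, every variable has an unmarked share. We can therefore set the unmarked shares so that the sums satisfy $\phi$. The charges of each clique now sum to $0$.

Consider one clique. For an unmarked node $p$, let $\rho(p)$ be its charge plus the sum of its edges to marked nodes. By the equations of the marked nodes, the edges between marked and unmarked nodes sum to the total charge of the marked nodes. Hence the values $\rho(p)$ sum to $0$. Since $k^3>w$, there is an unmarked node $p_0$. Give the edge $\{p,p_0\}$ the value $\rho(p)$ for each unmarked $p\neq p_0$, and give all other edges between unmarked nodes the value $0$. The edges at each node now sum to its charge, and we set the remaining private variables to the partial sums. The case $F=\emptyset$ shows that $\psi$ is satisfiable.
\end{proof}

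\subsection{Bits That Small Instances Cannot Read}

Let $s\geq2$. Let $\B$ be the set of examples over $\{R,P\}$ that have at most $s$ facts and whose values lie in $\{1,\dots,2s\}$. Every example over $\{R,P\}$ with at most $s$ facts is isomorphic to a member of $\B$. Put
\[
K=|\B|=2^{O(s\log s)}\qquad\text{and}\qquad r=\lceil\log K\rceil+2 .
\]

Let $h\geq1$ and $t=2^h$. An \emph{address} is an element of $\{0,1\}^h$. We index the positions of a word $u\in\{0,1\}^t$ by addresses, and we let $T_u$ be the prefix tree of $\{0\,j\,u_j\mid j\in\{0,1\}^h\}$. This tree has fewer than $3t$ edges. Given a set $U\subseteq\{0,1\}^t$, an address $i$ and a bit $b$, let
\[
V_{i,b}\ =\ \text{the result of gluing the trees $T_u$ with $u\in U$ and $u_i=b$.}
\]
The tree $V_{i,b}$ will express that variable $i$ has value $b$. We choose $U$ so that each small example can distinguish the two values for only a few addresses.

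\begin{lemma}\label{lem:mask}
In time $\poly(K,t^r)$, one can compute a set $U\subseteq\{0,1\}^t$ and, for each $e\in\B$, a set $F_e$ of fewer than $r$ addresses, such that
\begin{enumerate}
\item for every address $i$ and bit $b$, some $u\in U$ has $u_i=b$, and
\item for every $e\in\B$ and $i\notin F_e$, we have $V_{i,0}\to e^\flat$ iff $V_{i,1}\to e^\flat$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start from the usual $r$-wise independent sample space~\cite{Joffe}. Identify the addresses with the elements of the field of order $t$. Choose a polynomial $f$ of degree less than $r$ over this field uniformly at random, and let $u_i$ be the first bit of $f(i)$. By interpolation, any set of at most $r$ positions of $u$ is uniformly distributed. The \emph{weight} of a set of words is its probability under this distribution. Initially, $U$ is the support of the distribution, which has at most $t^r$ elements.

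For $e\in\B$ and the current set $U$, let
\[
\Rej(e)=\{u\in U\mid T_u\not\to e^\flat\}.
\]
As long as there is some $e\in\B$ such that $\Rej(e)$ is non-empty and there are $r$ positions on which all of its words agree, remove $\Rej(e)$ from $U$.

Each step removes weight at most $2^{-r}$. Each $e$ is used at most once, since $\Rej(e)$ stays empty afterwards. The total weight removed is therefore at most $K2^{-r}\leq1/4$. The words with $u_i=b$ have weight $1/2$, so one of them remains. This proves~1.

Now consider the final set $U$. We have $V_{i,b}\to e^\flat$ if and only if no $u\in\Rej(e)$ has $u_i=b$. If $\Rej(e)$ is empty, then all trees $V_{i,b}$ map to $e^\flat$, and we put $F_e=\emptyset$. Otherwise, let $F_e$ be the set of positions on which all words of $\Rej(e)$ agree. Since the process has stopped, $|F_e|<r$. For $i\notin F_e$, both bits occur at position $i$ in $\Rej(e)$, so neither $V_{i,0}$ nor $V_{i,1}$ maps to $e^\flat$. This proves~2.
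\end{proof}

\section{Non-Efficient PAC Learnability with Small Membership Queries}\label{sec:lower}

Let $\phi$ be a 3CNF formula with $N\geq4$ clauses, and let $s$ be an integer with $\log N\leq s\leq N$. We take $\B$, $K$ and $r$ as above, and we let $\psi$ be the formula given by Lemma~\ref{lem:sharing} for
\[
w=2sr=O(s^2\log s).
\]
Let $t=2^h$ be the least power of two that is at least the number of variables of $\psi$. Then $h=O(\log N)$. We name the variables of $\psi$ by addresses and treat unused addresses as variables that occur in no clause. Lemma~\ref{lem:sharing} remains true with these added, as they can take arbitrary values. An assignment is now a word $v\in\{0,1\}^t$. A literal is a pair $(i,b)$, which is true if $v_i=b$. Finally, let $U$ and the sets $F_e$ be given by Lemma~\ref{lem:mask}, and put $g=2h+3$.

\subsection{A Reduction from 3CNF Satisfiability}

For a $0/1$-matrix $z=(z_{ij})$ indexed by pairs of addresses, let $M_z$ be the prefix tree of
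\[
\{\,0\,i\,0\,j\,z_{ij}\mid i,j\in\{0,1\}^h\,\}.
\]
It has depth $g$. The negative example will force a fitting CQ to contain a homomorphic image of some $M_z^\sharp$. The positive examples will force the diagonal of $z$ to satisfy $\psi$.

Call an example over $\{R,P\}$ \emph{layered} if its values can be assigned levels in $\{0,\dots,3g\}$ so that the distinguished value has level $0$ and each $R$-fact leads from one level to the next. Layered examples are dag-shaped. An example that maps to a layered example is itself layered.

\begin{lemma}\label{lem:negative}
One can construct in time $\poly(h)$ a layered example $e^-$ with $O(h)$ facts such that, for every layered example $e$,
\[
e\not\to e^-\quad\text{iff}\quad M_z^\sharp\to e\text{ for some matrix }z .
\]
If such a matrix exists, one can be found in time polynomial in $t$ and the size of $e$.
\end{lemma}

\begin{proof}
For a formula $\xi(x)$, write $\Diamond\xi$ for $\exists y\,(R(x,y)\wedge\xi(y))$. Let $\chi_g$ be the formula \emph{true}. For $\ell=g-1,\dots,0$ define
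\begin{gather*}
\alpha_\ell=\Diamond\chi_{\ell+1},\qquad
\beta^0_\ell=\Diamond\alpha_\ell,\qquad
\beta^1_\ell=\Diamond(P\wedge\alpha_\ell),\qquad
\pi^0_\ell=\Diamond(P\wedge\beta^0_\ell),\qquad
\pi^1_\ell=\Diamond\beta^1_\ell,\\[1mm]
\chi_\ell=\begin{cases}
\pi^0_\ell&\text{if }\ell\in\{0,h+1\},\\
\pi^0_\ell\vee\pi^1_\ell&\text{if }\ell=g-1,\\
\pi^0_\ell\wedge\pi^1_\ell&\text{otherwise.}
\end{cases}
\end{gather*}
By~\eqref{eq:gadget}, $\pi^b_\ell$ holds at a value $x$ of $e$ if and only if $e^\flat$ has an edge labeled $b$ from $x$ to a value that satisfies $\chi_{\ell+1}$. Hence $\chi_0$ holds at the distinguished value of $e$ if and only if $M_z\to e^\flat$, or equivalently $M_z^\sharp\to e$, for some $z$. To find $z$, evaluate the formulas in the order of their definition, and then choose witnesses from the root downwards.

Let $\Phi_{3g}=\{P\}$, and for $\ell<g$ let
\[
\Phi_{3\ell}=\{P,\pi^0_\ell,\pi^1_\ell\},\qquad
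\Phi_{3\ell+1}=\{P,\beta^0_\ell,\beta^1_\ell\},\qquad
\Phi_{3\ell+2}=\{P,\alpha_\ell\}.
\]
Whenever $\Diamond\xi\in\Phi_j$, the formula $\xi$ is a monotone Boolean combination of members of $\Phi_{j+1}$. For $Y\subseteq\Phi_{j+1}$, write $Y\models\xi$ if this combination is true when exactly the members of $Y$ are taken to be true. The values of $e^-$ are the pairs $(j,X)$ with $0\leq j\leq 3g$ and $X\subseteq\Phi_j$. Its facts are
\begin{itemize}
\item $P((j,X))$ whenever $P\in X$, and
\item $R((j,X),(j+1,Y))$ whenever $X$ contains every $\Diamond\xi\in\Phi_j$ with $Y\models\xi$.
\end{itemize}
Its distinguished value is $(0,\{P,\pi_0^1\})$. There are at most eight values on each level, and so there are $O(h)$ facts.

We claim that every member of $\Phi_j$ that holds at $(j,X)$ belongs to $X$. This is clear for $P$. For the other members we use downward induction on $j$. If $\Diamond\xi$ holds at $(j,X)$, then $\xi$ holds at some successor $(j+1,Y)$. The induction hypothesis and monotonicity give $Y\models\xi$, and hence $\Diamond\xi\in X$.

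By the claim, $\chi_0=\pi^0_0$ fails at the distinguished value of $e^-$. Homomorphisms preserve $\chi_0$, so $M_z^\sharp\to e$ implies $e\not\to e^-$.

Conversely, suppose that $e$ is layered and that $\chi_0$ fails at its distinguished value $a$. Send each value $x$ of level $j$ to $(j,X)$, where $X$ is the set of members of $\Phi_j$ that hold at $x$. This map preserves all facts. No $R$-fact leads to $a$, so the map still preserves all facts if we enlarge the set assigned to $a$ to $\{P,\pi^1_0\}$. Thus $e\to e^-$.
\end{proof}

We turn to the positive examples. For a literal $(i,b)$, consider the word
\[
\omega=\omega_1\cdots\omega_{g-1}=i\,0\,i\,(1-b).
\]
The graph $G_{i,b}$ has vertices $p_0,\dots,p_{g-2}$ and $o_1,\dots,o_{g-1}$, root $p_0$, and the following edges:
\begin{itemize}
\item from $p_j$ to $p_{j+1}$ with label $\omega_{j+1}$, for $0\leq j<g-2$;
\item from $p_j$ to $o_{j+1}$ with label $1-\omega_{j+1}$, for $0\leq j\leq g-2$;
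\item from $o_j$ to $o_{j+1}$, one with each label, for $1\leq j\leq g-2$.
\end{itemize}
Every binary word of length at most $g-1$ other than $\omega$ labels exactly one path from the root, and $\omega$ labels none. Therefore
\begin{equation}\label{eq:literal}
\text{a tree of depth at most $g-1$ maps to $G_{i,b}$ iff no path from its root spells $i\,0\,i\,(1-b)$.}
\end{equation}
For a clause $\zeta$ of $\psi$, let $G_\zeta$ consist of disjoint copies of the graphs $G_{i,b}$ for the literals $(i,b)$ of $\zeta$, and a new root with an edge labeled $0$ to each of their roots. The example $G_\zeta^\sharp$ is layered and has $O(h)$ facts. Let
\[
E=\{(G_\zeta^\sharp,+)\mid\zeta\text{ is a clause of }\psi\}\ \cup\ \{(e^-,-)\}.
\]

\begin{lemma}\label{lem:sound}
From any CQ $q$ that fits $E$, one can compute a satisfying assignment for $\phi$ in time $\poly(|q|,N)$.
\end{lemma}

\begin{proof}
Since $q$ maps to a positive example, it is layered. Since $q\not\to e^-$, Lemma~\ref{lem:negative} yields a matrix $z$ with $M_z^\sharp\to q$. Let $\zeta$ be a clause of $\psi$. Then $M_z^\sharp\to q\to G_\zeta^\sharp$, so $M_z\to G_\zeta$ by Lemma~\ref{lem:translate}. The subtree of $M_z$ at the only child of the root thus maps to $G_{i,b}$ for some literal $(i,b)$ of $\zeta$. This subtree has a path that spells $i\,0\,i\,z_{ii}$, so $z_{ii}=b$ by~\eqref{eq:literal}. Hence the diagonal of $z$ satisfies $\psi$, and Lemma~\ref{lem:sharing} gives a satisfying assignment for $\phi$.
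\end{proof}

The computation in this proof never evaluates $q$ on an example. It is therefore irrelevant that evaluating CQs is NP-hard.

\subsection{Answering the Membership Queries}

For an assignment $v\in\{0,1\}^t$, let $A_v$ be the tree obtained from the prefix tree of $\{0\,i\mid i\in\{0,1\}^h\}$ by identifying each leaf $0i$ with the root of a copy of $V_{i,v_i}$. The maximal paths of $A_v$ spell the words $0\,i\,0\,j\,u_j$ with $u\in U$ and $u_i=v_i$. On small examples, our target will behave like the conjunction of the queries $A_v^\sharp$ over all solutions $v$ of $\psi$.

\begin{lemma}\label{lem:complete}
In time $2^{O(s^9)}$, one can compute a labeling $\lab\colon\B\to\{+,-\}$ with the following property. If $\phi$ is satisfiable, then there is a tree-CQ $q^*$ over $\{R,P\}$ with at most $32Kst^2$ atoms that fits $E$ and gives every $e\in\B$ the label $\lab(e)$.
\end{lemma}

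\begin{proof}
For $e=(I,a)\in\B$, let $F(e)$ be the union of the sets $F_{(I,a')}$ over all $a'\in\adom(I)$. Then $|F(e)|\leq2sr=w$.

\medskip\noindent\textbf{Claim 1:} Whether $A_v\to e^\flat$ depends only on the restriction of $v$ to $F(e)$.

\medskip
Indeed, $A_v\to e^\flat$ holds if and only if the prefix tree of the words $0i$ has a homomorphism to $e^\flat$ that sends each leaf $0i$ into the set
\[
W_{i,v_i}=\{a'\in\adom(I)\mid V_{i,v_i}\to(I,a')^\flat\}.
\]
For $i\notin F(e)$, Lemma~\ref{lem:mask} gives $W_{i,0}=W_{i,1}$. This proves the claim.

We compute $\lab(e)$ as follows. Extend each assignment in $\Pi_{F(e)}$ by zeros to a word $v\in\{0,1\}^t$, and test whether $A_v\to e^\flat$. Put $\lab(e)=+$ if all tests succeed, and $\lab(e)=-$ otherwise. The total time is $2^{O(w^4)}\poly(K,t^r,N)$. This is $2^{O(s^9)}$, because $w=O(s^2\log s)$ and $\log N\leq s$.

Assume from now on that $\phi$ is satisfiable. Claim~1 and Lemma~\ref{lem:sharing} give the following.

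\medskip\noindent\textbf{Claim 2:} $\lab(e)=+$ iff $A_v\to e^\flat$ for every satisfying assignment $v$ for $\psi$.

\medskip
For each $e=(I,a)\in\B$ with $\lab(e)=-$, choose a satisfying assignment $v$ with $A_v\not\to e^\flat$. We prune $A_v$ to a tree $A^e$. At the leaf $0i$, for each $a'\in\adom(I)\setminus W_{i,v_i}$, keep one of the trees $T_u$ glued there that does not map to $(I,a')^\flat$. If there is no such $a'$, keep an arbitrary one; one exists by Lemma~\ref{lem:mask}. Delete the others.

The part retained at $0i$ maps to $(I,a')^\flat$ exactly when $a'\in W_{i,v_i}$. Hence $A^e\not\to e^\flat$. At most $2s$ trees are kept at each leaf, so $A^e$ has at most $2t+t\cdot2s\cdot3t\leq8st^2$ edges.

Let $T^*$ be the result of gluing all trees $A^e$, and let $q^*=(T^*)^\sharp$. There is at least one such tree, since an example without $R$-facts has label $-$. The query $q^*$ has at most $4\cdot K\cdot8st^2$ atoms.

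We check the labels on $\B$ using Lemma~\ref{lem:translate}. If $\lab(e)=-$, then $T^*$ contains $A^e$ and so does not map to $e^\flat$. If $\lab(e)=+$, then every part of $T^*$ maps to $e^\flat$ by Claim~2, and so does $T^*$.

It remains to show that $q^*$ fits $E$. Each $A^e$ contains some $M_z$, obtained by choosing one retained tree at each leaf $0i$. As $q^*$ is layered, $q^*\not\to e^-$ by Lemma~\ref{lem:negative}. Now let $\zeta$ be a clause of $\psi$ and $v$ a satisfying assignment. Pick a literal $(i,b)$ of $\zeta$ with $v_i=b$. Every tree $T_u$ glued at the leaf $0i$ of $A_v$ has $u_i=b$, so no path of $A_v$ spells $0\,i\,0\,i\,(1-b)$. By~\eqref{eq:literal}, $A_v\to G_\zeta$. Thus every part of $T^*$ maps to $G_\zeta$, and $q^*\to G_\zeta^\sharp$.
\end{proof}

\subsection{The Lower Bound}

The examples in $E$ have $O(\log N)$ facts, and $32Kst^2=2^{O(s\log s)}$. There is therefore an absolute constant $c\geq 1$ such that
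\begin{equation}\label{eq:parameters}
m=\lceil c\log N\rceil\qquad\text{and}\qquad n=2^{\lceil cs\log s\rceil}
\end{equation}
bound the size of the examples and the size of $q^*$, respectively.

\begin{proposition}\label{prop:reduction}
Let $C$ be as in Theorem~\ref{thm:main}, and suppose that $C$ is efficiently PAC learnable on dag-shaped examples with query bound $\sigma$. Then there is a randomized algorithm with one-sided error that, given $\phi$ and $s$ as above, decides in time $2^{O(s^9)}$ whether $\phi$ is satisfiable, provided that the values in~\eqref{eq:parameters} satisfy $\sigma(n,m)\leq s$.
\end{proposition}

\begin{proof}
Compute $E$ and $\lab$. Run the learner with $n$ and $m$ as in~\eqref{eq:parameters}, $\delta=1/3$, and $\epsilon=1/(4|E|)$. Supply its examples from a distribution on $E$ that gives each member probability at least $1/(2|E|)$. Such a distribution can be sampled exactly with fair coins.

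To answer a membership query $(I,a)$ with at most $s$ facts, first delete all facts that use symbols other than $R$ and $P$. If $a$ no longer occurs, answer $-$. Otherwise, rename the values to obtain some $e\in\B$, and answer $\lab(e)$. Reject if the learner asks a larger query or exceeds its time bound.

When the learner outputs a CQ, run the procedure of Lemma~\ref{lem:sound} on it, within the time bound of that lemma. Accept if and only if this produces a satisfying assignment for $\phi$. The total time is $2^{O(s^9)}$, and an unsatisfiable formula is never accepted.

If $\phi$ is satisfiable, then by Lemma~\ref{lem:complete} all examples and answers are those of a target $q^*\in C$ of size at most $n$. With probability at least $2/3$, the output has error at most $\epsilon$. It then fits $E$, and we accept by Lemma~\ref{lem:sound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
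1. Suppose that there is a learner with query bound $\sigma(n,m)=m^a(\log n)^{1-\eta}$. Take $s=\lceil(\log N)^{(a+1)/\eta}\rceil$. Then
\[
\sigma(n,m)=O\big((\log N)^a\,s^{1-\eta}\log s\big)=O\Big(s\cdot\frac{\log s}{\log N}\Big)=o(s).
\]
For all large $N$ we thus have $\log N\leq s\leq N$ and $\sigma(n,m)\leq s$. By Proposition~\ref{prop:reduction}, satisfiability is in $\RQP$, and hence $\NP\subseteq\RQP$.

2. If $\NP\not\subseteq\RSUBEXP$, then there is some $\beta\in(0,1)$ such that satisfiability has no randomized algorithm with one-sided error and running time $2^{O(N^\beta)}$. Put $\gamma=\beta/(10c)$ and $s=\lfloor N^{\beta/9}\rfloor$. For all large $N$ we have $\log N\leq s\leq N$ and $2^{\gamma m}\leq2N^{\beta/10}\leq s$. By Proposition~\ref{prop:reduction}, a learner with query bound $2^{\gamma m}$ would give such an algorithm.
\end{proof}

\begin{remark}
The reduction computes all of $\lab$ in advance, and $|\B|\leq n$. The lower bound therefore holds even for a learner that is handed the labels of \emph{all} examples over $\{R,P\}$ within its query bound.
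\end{remark}

\begin{remark}\label{rem:paths}
For dag-shaped examples, tree-CQs cannot be replaced in Theorem~\ref{thm:main} by the path-CQs of~\cite{CFJL}, that is, by $R$-paths with some $P$-atoms. A path-CQ that has a dag-shaped positive example of size at most $m$ has length at most $m$. Its length can be found by asking about paths on which $P$ holds everywhere. Its $P$-atoms can then be found by deleting one $P$-fact at a time. These queries have $O(m)$ facts.
\end{remark}

\section{PAC Learnability with Small Membership Queries}\label{sec:upper}

We now prove Theorems~\ref{thm:upper} and~\ref{thm:iff}. The learner cannot show the oracle its whole hypothesis. Instead, it picks out groups of variables of the target by short descriptions, and it examines one group at a time.

Let $q^*$ be a tree-CQ of depth $d$ with at most $n$ atoms. Consider a sample of examples of size at most $m$, labeled according to $q^*$, and let $J$ be the disjoint union of their instances. For a binary symbol $S$ and $a\in\adom(J)$, let $\suc_S(a)=\{b\mid S(a,b)\in J\}$. This set has at most $m$ elements. For a variable $u$ of $q^*$, let $\tau(u)$ be the set of values of $J$ at which the subquery rooted at $u$ holds. A subquery without atoms holds everywhere.

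A \emph{selector} is a sequence $\kappa=(S_1,X_1)\cdots(S_k,X_k)$, with $k\geq0$, of binary symbols $S_j$ and sets $X_j\subseteq\adom(J)$. It selects the set $[\kappa]$ of those variables $u_k$ of $q^*$ whose path $u_0,\dots,u_k$ from the answer variable $u_0$ satisfies
\[
S_j(u_{j-1},u_j)\text{ is an atom of }q^*\quad\text{and}\quad\tau(u_j)\cap X_j=\emptyset\qquad(1\leq j\leq k).
\]
Let $\tau(\kappa)$ be the set of values of $J$ that lie in $\tau(u)$ for all $u\in[\kappa]$.

\begin{lemma}\label{lem:test}
Given a selector $\kappa$ as above and $a\in\adom(J)$, one membership query with $O(m(1+k+\sum_j|X_j|))$ facts decides whether $a\in\tau(\kappa)$. For $k\geq1$, one such query decides whether $[\kappa]$ is empty.
\end{lemma}

\begin{proof}
Let $c_0,\dots,c_{k-1}$ and $\top$ be fresh values, and put $c_k=a$. The instance $I$ consists of
\begin{itemize}
\item the sample instances that contain $a$ or a member of some $X_j$;
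\item all unary facts on the fresh values, and $S(\top,\top)$ for every binary symbol $S$;
\item for $1\leq j\leq k$, the fact $S_j(c_{j-1},c_j)$, the facts $S_j(c_{j-1},b)$ for $b\in X_j$, and the facts $S(c_{j-1},\top)$ for $S\neq S_j$.
\end{itemize}
No fact leads out of a sample instance. A subquery therefore holds at one of their values in $I$ exactly when it does so in $J$. Every subquery holds at $\top$. Hence the subquery at a variable $u$ holds at $c_{j-1}$ if and only if, for every $S_j$-child $u'$ of $u$ with $\tau(u')\cap X_j=\emptyset$, the subquery at $u'$ holds at $c_j$. Applying this for $j=1,\dots,k$, we see that $(I,c_0)$ is positive if and only if $a\in\tau(\kappa)$. If we omit the fact $S_k(c_{k-1},c_k)$, the same argument shows that $(I,c_0)$ is positive if and only if $[\kappa]=\emptyset$.
\end{proof}

Call an extension $\kappa'=\kappa\,(S,X)$ of $\kappa$ \emph{good} if $[\kappa']\neq\emptyset$ and every value in $\tau(\kappa)$ has an $S$-successor in $\tau(\kappa')$. The next lemma is the source of the logarithmic bound. Put $L=\lceil m\ln(2n)\rceil$.

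\begin{lemma}\label{lem:refine}
Suppose that $[\kappa\,(S,X)]\neq\emptyset$. Using the tests of Lemma~\ref{lem:test}, a randomized polynomial-time procedure adds at most $L$ values to $X$ and, with probability at least $1/2$, returns a good extension of $\kappa$. Otherwise it reports failure.
\end{lemma}

\begin{proof}
Write $\kappa'=\kappa\,(S,X)$ for the current set $X$, and repeat the following. Compute $\tau(\kappa)$ and $\tau(\kappa')$. If $\kappa'$ is good, return it. If not, and $L$ values have been added, report failure. Otherwise, choose $a\in\tau(\kappa)$ with $\suc_S(a)\cap\tau(\kappa')=\emptyset$, and add a uniformly random $b\in\suc_S(a)$ to $X$.

The set $[\kappa']$ stays non-empty, because $b\notin\tau(\kappa')$ means that $b\notin\tau(u)$ for some $u\in[\kappa']$. On the other hand, the parent of any $u\in[\kappa']$ lies in $[\kappa]$, so its subquery holds at $a$. Thus $\tau(u)$ meets $\suc_S(a)$. In particular $\suc_S(a)$ is non-empty, and each addition removes $u$ from $[\kappa']$ with probability at least $1/m$, whatever happened before.

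For a fixed $u$, the probability that $L$ additions are made and $u$ survives them all is at most $(1-1/m)^L\leq1/(2n)$. Failure implies that this happens for one of the at most $n$ variables other than the answer variable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We describe a recursive procedure $\textsc{Build}(\kappa)$, for selectors with $[\kappa]\neq\emptyset$. It returns a tree-shaped query that holds in $J$ at exactly the values in $\tau(\kappa)$.

The procedure computes $\tau(\kappa)$. It starts with a single variable, labeled with all unary symbols that hold at every value in $\tau(\kappa)$. While the current query holds at some $a\in\adom(J)\setminus\tau(\kappa)$, it does the following.
\begin{enumerate}
\item Find a binary symbol $S$ with $[\kappa\,(S,\suc_S(a))]\neq\emptyset$.
\item Use Lemma~\ref{lem:refine} to find a good extension $\kappa'=\kappa\,(S,X)$ with $X\supseteq\suc_S(a)$. Make up to $\lceil\log(2n/\delta)\rceil$ attempts, and give up if they all fail.
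\item Attach the result of $\textsc{Build}(\kappa')$ as a new $S$-child of the root.
\end{enumerate}

\noindent\textbf{Claim 1:} The symbol $S$ in Step~1 exists.

\medskip
Some $u\in[\kappa]$ has $a\notin\tau(u)$. The unary symbols on $u$ hold throughout $\tau(u)\supseteq\tau(\kappa)$. They therefore label the root of the current query, and so they hold at $a$. Hence the subquery at $u$ fails at $a$ because of a child. That is, for some $S$, the variable $u$ has an $S$-child $u'$ with $\tau(u')\cap\suc_S(a)=\emptyset$.

\medskip\noindent\textbf{Claim 2:} Unless it gives up, $\textsc{Build}(\kappa)$ returns a query that holds exactly on $\tau(\kappa)$.

\medskip
We use downward induction on the length of $\kappa$, which is at most $d$. The initial query holds on $\tau(\kappa)$. Step~3 preserves this, since $\kappa'$ is good. After Step~3 the query fails at $a$, since $[\kappa']\neq\emptyset$ implies $\tau(\kappa')\cap X=\emptyset$. So the loop ends, and the query then holds exactly on $\tau(\kappa)$.

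\medskip\noindent\textbf{Claim 3:} Distinct children created by one call have disjoint sets $[\kappa']$.

\medskip
Let $\kappa'=\kappa\,(S,X)$ be created for the value $a$, and let $\kappa''=\kappa\,(S'',X'')$ have been created earlier. If $S''\neq S$, the sets are disjoint because $q^*$ is a tree. Suppose that $S''=S$. The query held at $a$ just before $\kappa'$ was created, so by Claim~2 there is some $b\in\suc_S(a)\cap\tau(\kappa'')$. Every $u\in[\kappa'']$ has $b\in\tau(u)$. No $u\in[\kappa']$ does, since $b\in X$.

\medskip
The learner calls $\textsc{Build}$ on the empty selector, which selects only the answer variable. By Claim~3 and induction on the depth, the calls at each depth have pairwise disjoint non-empty sets of variables of that depth. There are thus at most $n+1$ calls, and the output has at most $n+1$ variables. The running time is polynomial, and the probability of giving up is at most $\delta/2$.

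By Claim~2, the output agrees with $q^*$ on all values of $J$, and so it fits the sample.\footnote{If the output has no atoms, then $q^*$ holds at all values of $J$ and has no unary atom on its answer variable. For some $S$, every value then has an $S$-successor, and we output $\exists y\,S(x,y)$ instead.} By Theorem~\ref{thm:occam}, a sample of size $O((n+\log(1/\delta))/\epsilon)$ suffices.

Every selector tested has length at most $d+1$, and each of its sets has at most $m+L=O(m\log n)$ elements. By Lemma~\ref{lem:test}, the membership queries have $O((d+1)m^2\log n)$ facts.

Suppose finally that the examples are dag-shaped. If the sample contains a positive example, then $d\leq m$, which gives the bound $O(m^3\log n)$. If not, the learner asks no queries and outputs an $R$-path of length $m+1$. This fits the sample and adds only one hypothesis to the count in Theorem~\ref{thm:occam}.
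\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
The ``only if'' direction follows from Theorem~\ref{thm:main}. For the other statements, we first show that every sample of dag-shaped examples of size at most $m$, labeled by a tree-CQ $q^*$, has a fitting tree-CQ whose size is bounded in terms of $m$ alone.

After renaming the values of each example into $\{1,\dots,2m\}$, the sample has $2^{O(m\log m)}$ distinct members. If none is positive, an $R$-path of length $m+1$ fits. If none is negative, a single atom of $q^*$ at the answer variable fits. Otherwise $q^*$ has depth at most $m$, and we prune it once for each negative example $(I,a)$. For each variable $u$ and each value of $I$ at which the subquery at $u$ fails because of a child, we keep one such child, and we delete the subtrees of all other children. By induction from the leaves, each retained subquery holds at the same values of $I$ as before. The pruned query has at most $2m$ children per variable, and hence size $2^{O(m\log m)}$. The conjunction of the pruned queries fits the sample.

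There is thus a bound $M=2^{O(m\log m)}$ on both the total size of the distinct examples and the size of some fitting tree-CQ. By Theorem~\ref{thm:occam}, it suffices to draw $O((M+\log(1/\delta))/\epsilon)$ examples and find a fitting tree-CQ of size at most $M$. This is an NP search problem on an input of length $\poly(M)$.

If $\NP\subseteq\RQP$, then self-reduction and amplification solve this problem, with failure probability at most $\delta/2$, in time $2^{m^a}\log(2/\delta)$ for some constant $a$. We may assume that $M\leq2^{m^a}$. When $\log n\geq m^a$, this is polynomial time, and the learner asks no membership queries. When $\log n<m^a$, it uses Theorem~\ref{thm:upper}, whose queries then have $O(m^{a+3})$ facts.

Without any assumption, exhaustive search takes time $2^{O(M)}$, which is polynomial when $\log n\geq M$. When $\log n<M$, the queries of Theorem~\ref{thm:upper} have $O(m^3M)=2^{O(m\log m)}$ facts.
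\end{proof}

\section{Conclusion}

The efficient learnability of CQs with membership queries depends on the freedom to ask about databases much larger than the examples. Unless $\NP\subseteq\RQP$, no polynomial in the example size is enough. For tree-CQs on dag-shaped examples, this assumption is exactly the one needed. Under it, the required query size for these CQs and examples is $\poly(m)\cdot\log n$, in the sense that the exponent of $\log n$ cannot be lowered.

For the class of all CQs, we have not determined the dependence on $n$. It lies between the nearly logarithmic lower bound proved here and the linear upper bound of~\cite{CFJL}. Our learner relies on the fact that different branches of a tree are matched independently, and this fails for highly connected queries. Does the class of all CQs require membership queries of size $n^{\Omega(1)}$, even when any polynomial factor in $m$ is allowed?

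We also leave open whether the factor $d+1$ in Theorem~\ref{thm:upper} is needed on examples with cycles. Finally, our reduction does not apply to unions of CQs, because the union of the positive examples fits $E$. It remains open how large the membership queries for that class must be.

\end{document}
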